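# A short proof of correct and finite termination for enclosure computations with adaptive piecewise linear relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Link and Volkwein proved that their adaptive relaxation method for nonconvex multiobjective mixed-integer quadratically constrained programs returns an enclosure of the nondominated set of prescribed width after an explicitly bounded number of iterations. We give a short, self-contained proof with a slightly smaller bound. The hypotheses are theirs: repeated refinement reaches the relaxation tolerance, and solutions of relaxations within this tolerance count as feasible. The proof rests on one set identity for the update of a bound set and on the decrease of a coordinate sum. It needs neither the theory of local bound sets nor the ancestry of individual bounds.

**Keywords** Multiobjective optimization · Mixed-integer nonlinear programming · Box enclosure · Piecewise linear relaxation · Finite termination

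**Mathematics Subject Classification** 90C11 · 90C26 · 90C29

## 1 Introduction

An optimization problem with several competing objectives usually has infinitely many nondominated points, so a numerical method cannot list them. It can instead cover them by finitely many boxes, each having one short edge. Such a cover is called an enclosure, and its quality is measured by its width (cf. [3, 5] and the introduction to the subject in [1]).

In [8] Link and Volkwein compute enclosures for nonconvex mixed-integer quadratically constrained problems from adaptively refined piecewise linear relaxations. They assume that repeated refinement reaches a given relaxation tolerance, and they count solutions of relaxations within this tolerance as feasible (see Assumption 4.1). Their main result [8, Theorem 5.10 and Corollary 5.11] is that the method is finite and returns an enclosure of width less than $\varepsilon$ after at most $\max\{1,\kappa\}$ outer iterations, where

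$$\kappa=k\left\lceil\frac{\Delta-\varepsilon}{\delta}\right\rceil+1 .$$

Here $k$ is the number of objectives, $\Delta$ is the length of the longest edge of the initial box, and $\delta\in(0,\varepsilon)$ is an offset.

Their proof adapts an argument of Eichfelder and Warnow [5] and imports three results: the correctness of the update of local bound sets [6], the bounding property of these sets [5, Corollary 3.6], and the uniqueness of the parent of a local bound [5, Lemma 3.8]. It traces both corners of a box through their ancestors, shows in six cases that some edge shrinks or is already short, and ends with a pigeonhole argument over the coordinates.

In this note we prove the same result under the same hypotheses by following a single point of the criterion space. Each update deletes exactly one open orthant from the region described by a bound set, and correctness follows directly. Moreover, if a point is still the upper corner of a cube of edge length $\varepsilon$ in the enclosure after an iteration, then beforehand there was such a corner whose coordinate sum was larger by more than $\delta$. This bounds the number of iterations by $\max\{1,\kappa-1\}$. Every fact used is proved below.

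Several ingredients are known. The orthant identity is a version for closed regions of the update rule of Przybylski, Gandibleux and Ehrgott [9] and of Klamroth, Lacour and Vanderpooten [6, Propositions 2.6 and 3.1]. A general theory of local bound sets without stability requirements is given in [2]. That the width depends only on the enclosed region goes back to [3, Lemma 3.2] and is developed further in [10]. For the inner loop we keep the argument of [8, Lemma 5.8]. Our contribution is to run the whole analysis on regions, which leads to Theorem 5.3 in place of the ancestry argument. Later relaxation-refinement schemes appear in [4, 7]. We have not been able to consult the proofs there, so our comparison is with [8].

Section 2 fixes the notation, Sect. 3 proves the orthant identity, and Sect. 4 treats the relaxations. The method and the main theorem are in Sect. 5. Section 6, which is not needed for the main theorem, applies the argument to two variants, and Sect. 7 concludes.

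## 2 Notations and definitions

Let $[k]:=\{1,\dots,k\}$ and $e:=(1,\dots,1)^\top\in\mathbb R^k$. The relations $\le$ and $<$ between vectors are componentwise, and $[\ell,u]:=\{z\mid \ell\le z\le u\}$. The vector $u_{-i}$ is $u$ without its $i$-th component, and $(c,u_{-i})$ is $u$ with that component replaced by $c$. For $M\subseteq\mathbb R^k$ we put

$${\downarrow}M:=M-\mathbb R^k_+,\qquad {\uparrow}M:=M+\mathbb R^k_+ .$$

We consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in S,\tag{MOP}$$

where $f\colon\mathbb R^{n+m}\to\mathbb R^k$ is continuous and $S\subseteq\mathbb R^n\times\mathbb Z^m$ is nonempty and compact. This includes the quadratically constrained problems of [8]. We fix a box $B=[z^\ell,z^u]$ with $f(S)\subseteq\operatorname{int}(B)$ and numbers $\varepsilon>\delta>0$, and we set $\Delta:=\|z^u-z^\ell\|_\infty$. In [8] our $\varepsilon$ is called $\varepsilon_{\rm encl}$.

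**Definition 2.1** A point $y$ *dominates* $z$ if $y\le z$ and $y\ne z$, and it *strictly dominates* $z$ if $y<z$. The *nondominated set* $\mathcal N$ consists of the points of $f(S)$ that no point of $f(S)$ dominates. A point $y\in f(S)$ is *$\varepsilon$-nondominated* if no point of $f(S)+\varepsilon e$ dominates it.

## 3 Enclosures and local bounds

**Definition 3.1** For finite sets $L,U\subseteq\mathbb R^k$ let $E=E(L,U):={\uparrow}L\cap{\downarrow}U$. We call $E$ an *enclosure* of $\mathcal N$ if $\mathcal N\subseteq E$. Its *width* is

$$w(E):=\max\Big\{\min_{i\in[k]}(u_i-\ell_i)\ \Big|\ \ell\in L,\ u\in U,\ \ell\le u\Big\},$$

where $\max\emptyset:=-\infty$.

We will work with the set

$$W=W(L,U):=\{z\in\mathbb R^k\mid z\in{\downarrow}U,\ z-\varepsilon e\in{\uparrow}L\}.$$

It satisfies

$$w(E)\ge\varepsilon\iff W\neq\emptyset,\tag{1}$$

since both sides say that $\ell+\varepsilon e\le u$ for some $\ell\in L$ and $u\in U$.

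The elements of $L$ and $U$ are called local lower and upper bounds. They are changed by the following rule, which is [8, Algorithm 1] and comes from [6, Algorithm 3].

**Definition 3.2** Let $U\subseteq\mathbb R^k$ be finite and $y\in\mathbb R^k$. Put $A:=\{u\in U\mid y<u\}$ and, for $i\in[k]$,

$$P_i:=\{(y_i,u_{-i})\mid u\in A\},\qquad C_i:=\{u\in U\mid y_i=u_i,\ y_{-i}<u_{-i}\}.$$

To *update $U$ with $y$* is to replace it by the finite set

$$U':=(U\setminus A)\cup\bigcup_{i\in[k]}\{p\in P_i\mid p\text{ is maximal in }P_i\cup C_i\text{ with respect to}\le\}.$$

The update $L'$ of $L$ with $y$ is defined in the same way with all inequalities reversed.

**Lemma 3.3** *For all finite $L,U\subseteq\mathbb R^k$ and all $y\in\mathbb R^k$,*

$${\downarrow}U'={\downarrow}U\setminus\{z\mid y<z\},\qquad {\uparrow}L'={\uparrow}L\setminus\{z\mid z<y\}.$$

*In particular, updates never enlarge ${\downarrow}U$, ${\uparrow}L$ or $W$.*

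*Proof* By symmetry it suffices to treat $U$. Every point of $P_i$ lies below a maximal point of the finite set $P_i\cup C_i$, and this maximal point is in $U'$ because $C_i\subseteq U\setminus A$. Hence

$${\downarrow}U'={\downarrow}(U\setminus A)\cup{\downarrow}P_1\cup\dots\cup{\downarrow}P_k .$$

Each set on the right lies in ${\downarrow}U$ and contains no $z>y$. Conversely, let $z\le u\in U$ with $z_i\le y_i$ for some $i$. Then either $u\in U\setminus A$, or $z\le(y_i,u_{-i})\in P_i$. In both cases $z\in{\downarrow}U'$. □

## 4 Relaxations and lower bounding

A *relaxation* $\mathcal R$ replaces $S$ in (MOP) by a compact set $S^{\mathcal R}\supseteq S$. The nondominated set of the relaxed problem is denoted by $\mathcal N^{\mathcal R}$. A relaxation $\mathcal R'$ is *at least as fine* as $\mathcal R$ if $S^{\mathcal R'}\subseteq S^{\mathcal R}$, and *strictly finer* if this inclusion is strict.

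In [8] the objective is taken to be linear, and each nonlinear constraint term is confined between two continuous piecewise linear functions on a compact domain. This yields relaxations in the above sense. Let $\Omega$ be the set of relaxations whose estimation error is below a given tolerance $\varepsilon_{rel}>0$. All we need to know about $\Omega$ is the following.

**Assumption 4.1**

- **(A1)** In every infinite sequence of successively strictly finer relaxations, all but finitely many belong to $\Omega$.
- **(A2)** A solution $\tilde x$ computed from a relaxation in $\Omega$ counts as feasible, that is, $\tilde x\in S$.

Both are standing hypotheses of [8, Sect. 5]. The first is supplied by Assumption 5.1 there, and the second by the convention adopted after Remark 5.2. The second is an idealization, and Proposition 6.2 shows what remains without it for nested relaxations.

Part (1) of the next lemma is the observation behind [8, Lemma 4.5]. Part (2) is the usual domination property of compact sets.

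**Lemma 4.2** *Let $\mathcal R$ be a relaxation and $p\in f(S)$.*

1. *The point $p$ dominates no point of $\mathcal N^{\mathcal R}$.*
2. *There is $\tilde y\in\mathcal N^{\mathcal R}$ with $\tilde y\le p$.*

*Proof* Part (1) holds because $p\in f(S^{\mathcal R})$. For (2), let $\tilde y$ minimize $e^\top y$ over the nonempty compact set $\{y\in f(S^{\mathcal R})\mid y\le p\}$. A point of $f(S^{\mathcal R})$ dominating $\tilde y$ would lie in this set and have a smaller coordinate sum. □

## 5 General scheme

We restate [8, Algorithm 5], writing its inner loop as a procedure Search. Each local upper bound $u$ carries a relaxation $\mathcal R^u$, and $\tilde N$ is a list of solutions of relaxed problems.

**Algorithm 1** (Link and Volkwein)

Given an initial relaxation $\mathcal R^I$, set $L=\{z^\ell\}$, $U=\{z^u\}$, $\tilde N=\emptyset$ and $\mathcal R^{z^u}=\mathcal R^I$. While $w(E(L,U))\ge\varepsilon$, perform the following *iteration*:

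> Set $U_{\rm loop}=U$. For each $u\in U_{\rm loop}$ in turn, call Search($u$) if $u-\varepsilon e\in{\uparrow}L$ for the current set $L$.

Return $E(L,U)$, together with the set $N$ of those points used to update $U$ that are not dominated by another such point.

**Search($u$)**

1. Choose a relaxation $\mathcal R$ at least as fine as $\mathcal R^u$.
2. If no $\tilde y\in\mathcal N^{\mathcal R}$ satisfies $\tilde y<u-\delta e$, update $L$ with $u-\delta e$ and **stop**. Otherwise compute such a point $\tilde y=f(\tilde x)$, where $\tilde x\in S^{\mathcal R}$.
3. If $\tilde y$ dominates a point of $\tilde N$, go to Step 6. Otherwise update $L$ with $\tilde y$, delete from $\tilde N$ all points $y'\le\tilde y$, and add $\tilde y$ to $\tilde N$.
4. If $\mathcal R\in\Omega$, update $U$ with $\tilde y$ and **stop**.
5. Fix the integer variables of (MOP) to those of $\tilde x$. If the resulting problem yields $y\in f(S)$ with $y<u-\delta e$, update $U$ with $y$ and **stop**.
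6. Replace $\mathcal R^u$ by a relaxation strictly finer than $\mathcal R$ and go to Step 1.

Local upper bounds created in Steps 4 and 5 receive the current relaxation $\mathcal R$. The test $u-\varepsilon e\in{\uparrow}L$ says that some $\ell\in L$ has $\min_i(u_i-\ell_i)\ge\varepsilon$, which is the test used in [8]. A particular rule for Step 1 is prescribed there, and our proofs apply to every rule.

We first show correctness.

**Lemma 5.1** *Under (A2), the inclusions $f(S)\subseteq{\uparrow}L$ and $\mathcal N\subseteq{\downarrow}U$ hold throughout Algorithm 1.*

*Proof* They hold initially because $f(S)\subseteq B$. We check with Lemma 3.3 that updates preserve them.

An update of $L$ deletes only points strictly below the update point. No point of $f(S)$ is among them, by Lemma 4.2(2) in Step 2 and by Lemma 4.2(1) in Step 3.

An update of $U$ deletes only points strictly dominated by the update point. That point lies in $f(S)$, by (A2) in Step 4 and by construction in Step 5. So no point of $\mathcal N$ is deleted. □

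**Lemma 5.2** *Under Assumption 4.1, every call Search($u$) stops. Its last action is to update either $L$ with $u-\delta e$, or $U$ with some $y<u-\delta e$.*

*Proof* A call that never stops uses successively strictly finer relaxations, so by (A1) one of its passes uses some $\mathcal R\in\Omega$. By (A2), the point $\tilde y$ of this pass lies in $f(S)$. Every point of $\tilde N$ is nondominated for some relaxation, so $\tilde y$ dominates none of them by Lemma 4.2(1). The call therefore stops in Step 4, a contradiction. The second claim is read off from Steps 2, 4 and 5. □

The next result is the core of the proof.

**Theorem 5.3** *Let Assumption 4.1 hold, and let $W^{\rm start}$ and $W^{\rm end}$ be the sets $W$ at the start and at the end of an iteration. For every $z\in W^{\rm end}$ there is $u\in W^{\rm start}$ with*

$$e^\top z<e^\top u-\delta .$$

*Proof* By Lemma 3.3, we have $z\in{\downarrow}U$ and $z-\varepsilon e\in{\uparrow}L$ during the whole iteration. Choose $u\in U_{\rm loop}$ with $z\le u$. Then also $u-\varepsilon e\in{\uparrow}L$ during the whole iteration. Hence $u\in W^{\rm start}$, and Search($u$) is called.

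Since $z-\varepsilon e<u-\delta e$, an update of $L$ with $u-\delta e$ would delete $z-\varepsilon e$ from ${\uparrow}L$. By Lemma 5.2, the call therefore updates $U$ with some $y<u-\delta e$. As $z$ stays in ${\downarrow}U$, Lemma 3.3 gives an index $j$ with

$$z_j\le y_j<u_j-\delta .$$

Adding the inequalities $z_i\le u_i$ for $i\ne j$ proves the claim. □

**Theorem 5.4** *Let Assumption 4.1 hold, and put*

$$D:=\sum_{i=1}^k\big(z_i^u-z_i^\ell-\varepsilon\big),\qquad \kappa:=k\left\lceil\frac{\Delta-\varepsilon}{\delta}\right\rceil+1 .$$

*Then Algorithm 1 stops after finitely many steps, and its number of iterations is at most*

$$\max\{1,\lceil D/\delta\rceil\}\le\max\{1,\kappa-1\}.$$

*Proof* Each iteration is finite by Lemma 5.2 and the finiteness of $U_{\rm loop}$. Suppose that iteration $t\ge2$ is started. By (1), there is a point $z\in W$ after $t-1$ iterations, and $z\ge z^\ell+\varepsilon e$ because $W$ is contained in its initial value $[z^\ell+\varepsilon e,z^u]$. Applying Theorem 5.3 to these $t-1$ iterations in reverse order gives a point $u\le z^u$ with

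$$(t-1)\delta<e^\top u-e^\top z\le D .$$

Hence $t\le\lceil D/\delta\rceil$. Finally, $D\le k(\Delta-\varepsilon)$ gives $\lceil D/\delta\rceil\le\kappa-1$. □

**Corollary 5.5** *Under Assumption 4.1, Algorithm 1 returns after finitely many steps an enclosure $E$ of $\mathcal N$ with $w(E)<\varepsilon$. Every point of the returned set $N$ is $\varepsilon$-nondominated.*

*Proof* The first statement follows from Theorem 5.4, Lemma 5.1 and the stopping criterion. A point $y\in N$ lies in $f(S)\subseteq B$ and is not dominated by any point used to update $U$, so $y\in{\downarrow}U$ by Lemma 3.3. Since $W=\emptyset$ at termination, $y-\varepsilon e\notin{\uparrow}L$. As $f(S)\subseteq{\uparrow}L$, no $p\in f(S)$ satisfies $p+\varepsilon e\le y$. □

Theorem 5.4 and Corollary 5.5 contain [8, Theorem 5.10 and Corollary 5.11].

## 6 Application to two variants

The implementation in [8] treats only one local upper bound per iteration, namely one at which the width is attained. The authors point out that their finiteness theorem does not cover this selection rule. Lemma 3.3 handles it by a packing argument.

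**Proposition 6.1** *Let Assumption 4.1 hold. Modify Algorithm 1 so that each iteration consists of one call Search($u$), for an arbitrary $u\in U$ with $u-\varepsilon e\in{\uparrow}L$. Then an enclosure of $\mathcal N$ of width less than $\varepsilon$ is returned after at most $(\lfloor\Delta/\rho\rfloor+1)^k$ iterations, where $\rho:=\min\{\delta,\varepsilon-\delta\}$.*

*Proof* Lemmas 5.1 and 5.2 do not depend on how $u$ is selected. Each selected point belongs to the current set $W\subseteq B$. Let $u$ be selected in one iteration and $u'$ in a later one, so that $u'\in W$ after Search($u$).

If this call ended by updating $U$ with $y<u-\delta e$, then Lemma 3.3 gives $u'_j\le y_j<u_j-\delta$ for some $j$. If it ended by updating $L$ with $u-\delta e$, then it gives $u'_j-\varepsilon\ge u_j-\delta$ for some $j$. In both cases $\|u-u'\|_\infty\ge\rho$.

The box $B$ is covered by $(\lfloor\Delta/\rho\rfloor+1)^k$ half-open cubes of edge length $\rho$, and at most one selection falls into each. □

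The second variant drops the feasibility convention.

**Proposition 6.2** *Assume (A1) but not (A2), and suppose that all relaxations are taken from one sequence of successively strictly finer relaxations. Then the conclusions of Theorem 5.4 hold, and the output satisfies $w(E)<\varepsilon$ and $f(S)\subseteq{\uparrow}L$. Every point of $\mathcal N\setminus E$ is strictly dominated by some $f(\tilde x)$ with $\tilde x\in S^{\mathcal R}$ and $\mathcal R\in\Omega$.*

*Proof* A call that never stops eventually uses some $\mathcal R\in\Omega$ that is at least as fine as all relaxations used earlier in the run. Every point of $\tilde N$ is then nondominated in a superset of $f(S^{\mathcal R})$, so $\tilde y$ does not dominate it. The call thus stops in Step 4, a contradiction. This gives the conclusion of Lemma 5.2, and Theorems 5.3 and 5.4 use Assumption 4.1 only through that lemma.

The proof of Lemma 5.1 uses (A2) only for Step 4. Hence $f(S)\subseteq{\uparrow}L$ still holds, and a point of $\mathcal N$ can leave ${\downarrow}U$ only if it is strictly dominated by an update point of Step 4. □

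For the related notion of a pseudo enclosure, whose upper bounds refer to a relaxed problem, see the discussion in [1, Sect. 3.1].

## 7 Conclusion

Under the hypotheses of [8], correctness and the iteration bound follow from the fact that each update deletes one open orthant. The bound uses nothing about the subproblems beyond the alternative in Lemma 5.2. It therefore holds for every method with the same outer loop and update rule whose search ends in one of these two ways, including the direct method [8, Algorithm 2].
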